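# A Potential-Free Central Path Method with Application to Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical risk minimization can be written as the minimization of a linear function over a product of constant-dimensional convex sets, subject to linear equations. Qin, Song, Zhang and Zhuo (2023) solve it to accuracy $\delta$ in time $(n^{\omega}+n^{2.5-\alpha/2}+n^{2+1/6})\,n^{o(1)}\log(n/\delta)$. We give a short, self-contained proof of this theorem with a deterministic algorithm. Earlier proofs keep the iterates near the central path by descending a soft-max potential. Our proof has no potential function. Every $2^\ell$ rounds, we relinearize the $4^\ell$ blocks that have drifted furthest and cancel their residuals in $2^\ell$ equal installments. One induction on a binary counter proves correctness, and the same counter gives the running time.

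## 1 INTRODUCTION

Empirical risk minimization (ERM) includes linear programming, LASSO and support vector machines. In its standard form we are given $A\in\mathbb R^{d\times n}$, $b\in\mathbb R^d$, $c\in\mathbb R^n$ and convex sets $K_i\subset\mathbb R^{n_i}$, with $n_i=O(1)$ and $\sum_{i=1}^m n_i=n$. The task is to solve

$$\min\{c^\top x:\ Ax=b,\ x\in K\},\qquad K=K_1\times\dots\times K_m. \tag{1}$$

Let $\omega$ and $\alpha$ be the exponent and the dual exponent of matrix multiplication, and put

$$M(n)=n^{\omega}+n^{2.5-\alpha/2}+n^{2+1/6}.$$

Lee et al. (2019) solved (1) to accuracy $\delta$ in expected time $M(n)\,n^{o(1)}\log(n/\delta)$, up to powers of $\log\log(1/\delta)$. The main theorem of Qin et al. (2023, Theorems 7.1 and H.1) removes those powers.

Algorithms of this speed update the barrier's Hessian lazily, which creates linearization errors. Every proof of the bound that we know controls these errors with a soft-max potential, and then uses a second mechanism to make the resulting steps cheap. We show that the schedule which makes the steps cheap can also control the errors.

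This paper contributes the following.

- A path-following rule whose analysis is a single induction (Lemma 5.2), using a Taylor estimate and counting.
- A proof of the full theorem of Qin et al. (Theorem 6.1) without a potential function, sketching or probability. It quotes only textbook facts about self-concordance and matrix multiplication.

### 1.1 Related Work

**Empirical Risk Minimization.** The robust central path for (1) is due to Lee et al. (2019), and Qin et al. (2023) build on it. We use the blockwise residual, the starting point and the terminal gap bound of Lee et al., and reprove what we need. Later soft-max analyses for general barriers include Dong et al. (2021), Liu et al. (2025) and Jiang et al. (2026b). The last of these already gives a deterministic algorithm with the exponents in $M(n)$. Our contribution is the simpler method and proof.

**Linear Programming.** Lazy updates go back to Karmarkar (1984) and Vaidya (1989). Cohen et al. (2019) obtained the bound $M(n)$, using a soft-max potential of the kind found in the work of Lee and Sidford (2019). Van den Brand (2020, 2021) derandomized their algorithm and simplified its data structure. The shortest treatment we know is by Lee and Vempala (2021), and it covers linear programs only. Our Lemma 5.2 does the work of their Lemmas 14–16, 18 and 19, for arbitrary barriers. Jiang et al. (2026a) recently reached expected time $n^{\omega+o(1)}\log(1/\delta)$ for linear programs, through a parametrization specific to the logarithmic barrier.

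**Dynamic Data Structures.** Changing about $4^\ell$ coordinates every $2^\ell$ rounds is the schedule of Dong et al. (2021) and Lee and Vempala (2021). Section 4 is a version of the data structure of van den Brand and of Lee and Vempala. Resetting the largest entries greedily is familiar from cup games (Dietz and Sleator, 1987), and spreading a task over later rounds is familiar from deamortization (Overmars and van Leeuwen, 1981). To our knowledge, using the schedule to cancel residuals in place of a potential is new.

**Roadmap.** Section 2 explains the idea and Section 3 collects standard facts. Sections 4 and 5 give the data structure and the algorithm, and Section 6 states the main theorem. Sections 7 and 8 discuss limitations and conclude. The appendix contains all proofs.

**Notations.** A subscript $i$ selects a block and a superscript $k$ indicates a round. For a positive definite matrix $H$, let $\|v\|_H=(v^\top Hv)^{1/2}$. For a barrier $\phi$, let $\|v\|_x=\|v\|_{\nabla^2\phi(x)}$ and $\|v\|_x^*=\|v\|_{\nabla^2\phi(x)^{-1}}$. On $K$ we use $\phi(x)=\sum_i\phi_i(x_i)$, so that $\|v\|_x^2=\sum_i\|v_i\|_{x_i}^2$, and likewise for the dual norm. The matrices $P_{S,:}$, $P_{:,S}$ and $P_{S,S}$ are the restrictions of $P$ to the rows in $S$, the columns in $S$, and both.

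## 2 TECHNICAL OVERVIEW

A path-following method keeps a feasible point $x$ and a slack $s\in\tau c+\operatorname{im}A^\top$ while $\tau$ grows. It must keep every block of the *residual* $\mu=s+\nabla\phi(x)$ small. To first order, one step can add to $\mu$ any vector $h$ of small total norm. Earlier methods choose $h$ along the gradient of a potential such as $\sum_i\exp(\lambda\|\mu_i\|^*_{x_i})$. They compute the step in one of two ways.

- Lee et al. (2019) and Qin et al. (2023) sketch a matrix-vector product and bound the random error.
- Van den Brand (2020), Lee and Vempala (2021) and Jiang et al. (2026b) evaluate the gradient at a stale point and show that it still decreases the potential.

**Refresh by a Binary Counter.** We linearize $\nabla\phi_i$ at an *anchor* $z_i$. To *refresh* block $i$ is to move its anchor to $x_i$. In round $k$ we refresh the $g^2$ blocks furthest from their anchors, where $g$ is the largest power of two dividing $k$, capped near $\sqrt n$. If each step has length at most $\epsilon$, then at most $g^2$ blocks travelled more than $\epsilon$ in the last $g$ rounds. It follows that every block stays within $O(\epsilon\log n)$ of its anchor. Its linearization error is therefore $\epsilon^2$ up to logarithmic factors.

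**Cancel Residuals in Installments.** A refreshed block cancels its residual in $g$ equal parts over the next $g$ rounds. If the residuals have size $\rho$, one installment consists of $g^2$ blocks of size $\rho/g$. Its total norm is $\rho$, *whatever the value of $g$*. Since $\rho$ is about $\epsilon^2$, the installments fit within a step of length $\epsilon$.

A block may be refreshed again before it finishes. This happens only in a round with a smaller $g$, so at most $O(\log n)$ errors ever pile up.

**From the Schedule to the Running Time.** Both the Hessian and $h$ change in only $O(g^2)$ blocks per round. The Woodbury identity then computes all the steps exactly within the claimed time.

## 3 PRELIMINARY

As in Lee et al. (2019) and Qin et al. (2023), $A$ has full row rank, time counts real arithmetic operations, and $\nabla\phi_i$ and $\nabla^2\phi_i$ can be evaluated in $O(1)$ time. We assume $n\ge2$.

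**Definition 3.1.** A *$\nu$-self-concordant barrier* for a closed convex set $C$, where $\nu\ge1$, is a three times continuously differentiable function $\phi$ on $\operatorname{int}C$ that has positive definite Hessian, tends to infinity at the boundary, and satisfies

$$|D^3\phi(x)[u,u,u]|\le2\|u\|_x^3,\qquad \|\nabla\phi(x)\|_x^*\le\sqrt\nu .$$

**Fact 3.2** (Nesterov, 2004, Theorems 4.1.5–4.1.7 and 4.2.4)**.** *Let $x\in\operatorname{int}C$ and $r=\|y-x\|_x$.*

1. *If $r<1$, then $y\in\operatorname{int}C$ and $(1-r)^2\nabla^2\phi(x)\preceq\nabla^2\phi(y)\preceq(1-r)^{-2}\nabla^2\phi(x)$. In particular, $\|\cdot\|_x^*$ and $\|\cdot\|_y^*$ agree within a factor $1/(1-r)$.*
2. *If $y\in\operatorname{int}C$, then $(\nabla\phi(y)-\nabla\phi(x))^\top(y-x)\ge r^2/(1+r)$ and $\nabla\phi(x)^\top(y-x)\le\nu$.*

Appendix A derives two standard consequences.

**Lemma 3.3.** *Let $x\in\operatorname{int}C$, $y\in C$ and $r=\|y-x\|_x$.*

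1. *If $r<1$, then $\|\nabla\phi(y)-\nabla\phi(x)-\nabla^2\phi(x)(y-x)\|_x^*\le r^2/(1-r)$.*
2. *If $\|s+\nabla\phi(x)\|_x^*\le1$, then $s^\top(x-y)\le4\nu$.*

**Fact 3.4** (Lotti and Romani, 1983; Bunch and Hopcroft, 1974)**.** *For $a\in[0,1]$, let $\omega(a)$ be the exponent of multiplying an $n\times n^a$ matrix by an $n^a\times n$ matrix. This function is continuous and convex, with $\omega(1)=\omega$ and $\omega(a)=2$ for $a\le\alpha$. A nonsingular $r\times r$ matrix can be inverted in time $r^{\omega+o(1)}$.*

The time bound $n^{\omega(a)+o(1)}$ is uniform in $a$, as one sees by rounding $a$ up to a fine finite grid.

## 4 DYNAMIC INVERSE

For positive definite $H$, define

$$P_H=H^{-1}-H^{-1}A^\top(AH^{-1}A^\top)^{-1}AH^{-1}.$$

Then $u=P_Hv$ is the unique vector satisfying

$$Au=0,\qquad v-Hu\in\operatorname{im}A^\top. \tag{2}$$

Thus $P_H$ vanishes on $\operatorname{im}A^\top$. Also $u^\top Hu=u^\top v$, so Cauchy–Schwarz gives

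$$\|P_Hv\|_H\le\|v\|_{H^{-1}}. \tag{3}$$

**Lemma 4.1** (Woodbury identity)**.** *Let $H,H'$ be positive definite and equal outside $S\times S$. Put $P=P_H$ and $E=(H'-H)_{S,S}$. Then*

$$P_{H'}=P-P_{:,S}\,E\,(I+P_{S,S}E)^{-1}P_{S,:}. \tag{4}$$

From now on, $N$ is the least power of two with $N^2\ge n$, and

$$g(k)=\gcd(k,N),\qquad\text{so that } g(0)=N.$$

**Theorem 4.2.** *Fix $A$ and $c$. In each round $k=0,\dots,T-1$ we receive a positive definite block diagonal matrix $H^k$, a vector $h^k$ and a scalar $\beta_k$. Suppose that for $k\ge1$, the pair $(H^k,h^k)$ differs from $(H^{k-1},h^{k-1})$ in $O(g(k)^2)$ blocks. Then the vectors $P_{H^k}(h^k-\beta_kc)$ can be computed online in total time $(1+T/\sqrt n)\,M(n)\,n^{o(1)}$.*

The data structure recomputes $P_H$ about every $n^{1/3}$ rounds and applies (4) to a single vector in the other rounds. Both proofs are in Appendix B.

## 5 CENTRAL PATH

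In this section each $K_i$ is closed and convex, with a $\nu_i$-self-concordant barrier $\phi_i$. Set

$$\nu=\sum_i\nu_i,\qquad q=1+\log_2N,\qquad \epsilon=\frac1{4q^4},\qquad \eta=q\epsilon,\qquad \kappa=\frac{\epsilon}{4\sqrt\nu}.$$

### 5.1 The Binary Counter

Let $p(k)$ be the number of ones in the binary expansion of $k\bmod N$. Then $p(k)\le q-1$.

**Fact 5.1.**

1. *If $N\nmid k$, then $p(k-g(k))=p(k)-1$.*
2. *If $j<k<j+g(j)$, then $p(j)<p(k)$.*
3. *For each $k$, at most $q$ rounds $j$ satisfy $j\le k<j+g(j)$.*

Indeed, subtracting $g(k)$ deletes the lowest one of $k$. Adding less than $g(j)$ to $j$ only fills in trailing zeros. In Part 3, $j$ equals $k$ rounded down to a multiple of $g(j)$, and $g(j)$ has $q$ possible values.

### 5.2 The Algorithm

The input is a point $x\in\operatorname{int}K$ with

$$Ax=b,\qquad \|c_i+\nabla\phi_i(x_i)\|_{x_i}^*\le2\eta^2\quad\text{for all }i. \tag{5}$$

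> **Algorithm 1.** Path following by installments.
>
> Set $s\gets c$, $\tau\gets1$ and $z\gets x$. For $k=0,1,\dots,T-1$:
>
> 1. **Refresh.** For the $\min(m,g(k)^2)$ blocks $i$ with the largest $\|x_i-z_i\|_{z_i}$, set
> $$z_i\gets x_i,\qquad h_i\gets-\frac{s_i+\nabla\phi_i(x_i)}{g(k)},\qquad \mathrm{end}_i\gets k+g(k).$$
> 2. **Expire.** Set $h_i\gets0$ for every block with $\mathrm{end}_i=k$.
> 3. **Move.** With $H=\nabla^2\phi(z)$ and $u=P_H(h-\kappa\tau c)$, set
> $$x\gets x+u,\qquad s\gets s+h-Hu,\qquad \tau\gets(1+\kappa)\tau.$$
>
> Return $x$.

Every block is refreshed whenever $N\mid k$, and in particular in round $0$. By (2), each move preserves

$$Ax=b,\qquad s-\tau c\in\operatorname{im}A^\top. \tag{6}$$

Let $x^k,s^k$ be the values at the start of round $k$, and let $\mu^k=s^k+\nabla\phi(x^k)$. Let $z^k,h^k,u^k$ be the values used in that round's move. For the analysis, let the loop run forever.

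**Lemma 5.2.** *Assume (5). For every $k\ge0$ we have $x^k\in\operatorname{int}K$, and:*

- *(a) $\|x_i^k-z_i^k\|_{z_i^k}\le p(k)\,\epsilon$ for all $i$;*
- *(b) $\|\mu_i^k\|_{x_i^k}^*\le2(p(k)+1)\,\eta^2$ for all $i$;*
- *(c) $\|u^k\|_{z^k}\le\epsilon$.*

**Theorem 5.3.** *Assume (5). Algorithm 1 returns a feasible point $x$ of (1) such that $c^\top(x-y)\le4\nu(1+\kappa)^{-T}$ for every feasible $y$. It runs in time $(1+T/\sqrt n)\,M(n)\,n^{o(1)}$.*

Both proofs are in Appendix C.

## 6 APPLICATION: EMPIRICAL RISK MINIMIZATION

One extra variable provides a starting point that satisfies (5). This gives the main theorem, which is proved in Appendix D.

**Theorem 6.1** (Theorem H.1 of Qin et al., 2023)**.** *Suppose that (1) is feasible and each $K_i$ is compact and convex. We are given a $\nu_i$-self-concordant barrier $\phi_i$ for each $K_i$, and the point $x^{(0)}=\arg\min_x\sum_i\phi_i(x_i)$. Let $L,R>0$ satisfy $\|c\|_2\le L$ and $\|x\|_2\le R$ for all $x\in K$. For every $\delta\in(0,1)$, a deterministic algorithm finds $x\in K$ with*

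$$c^\top x\le\min_{Ay=b,\ y\in K}c^\top y+LR\delta,\qquad \|Ax-b\|_1\le3\delta\Big(R\sum_{i,j}|A_{i,j}|+\|b\|_1\Big).$$

*With $\nu=\sum_i\nu_i$, it runs in time $\sqrt{\nu/n}\;M(n)\,n^{o(1)}\log(n\nu/\delta)$. In the standard setting $\nu=O(n)$, this is*

$$O\big(n^{\omega+o(1)}+n^{2.5-\alpha/2+o(1)}+n^{2+1/6+o(1)}\big)\cdot\log(n/\delta).$$

**Remark 6.2.** The bound of Qin et al. does not display $\nu$, although their iteration count grows as $\sqrt\nu$. It relies on the convention of Lee et al. (2019, Section 2.1) that constant-dimensional blocks have $\nu_i=O(1)$. Our $o(1)$ terms do not depend on $\delta$, so there is no $\log\log(1/\delta)$ factor. For $\delta\le1/2$, absorbing $\log n$ into $n^{o(1)}$ gives the factor $O(\log(1/\delta))$ of their Theorem 7.1.

## 7 LIMITATION

Our iteration count is $O(\sqrt\nu\log^4n\,\log(n\nu/\delta))$. The soft-max analysis of Lee et al. (2019) has $\log^2m$ in place of $\log^4 n$. The difference is absorbed by the $n^{o(1)}$ factor in the theorem.

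Like the theorem we reprove, our result counts exact arithmetic operations and does not bound bit complexity. We also do not extend the $n^{\omega+o(1)}$ bound of Jiang et al. (2026a) to general barriers.

## 8 CONCLUSION

A binary refresh schedule already has enough room to correct the errors that laziness creates: $g^2$ residuals, spread over $g$ rounds, cost no more per round than one residual. This observation removes the soft-max potential from the ERM solver, leaving one induction and the Woodbury identity.

# Appendix

**Roadmap.** Appendices A–D prove the statements of Sections 3–6, in order. The new argument is in Appendix C.1.

## A BARRIER ESTIMATES

*Proof of Lemma 3.3.* For Part 1, let $G=\nabla^2\phi(x)$. The vector to be bounded is

$$\int_0^1\big(\nabla^2\phi(x+t(y-x))-G\big)(y-x)\,dt.$$

By Fact 3.2(1), the matrix in the integrand lies between $\pm((1-tr)^{-2}-1)\,G$. The dual norm of the integral is therefore at most $\int_0^1((1-tr)^{-2}-1)\,r\,dt=r^2/(1-r)$.

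For Part 2, we may assume by continuity that $y\in\operatorname{int}C$. Let $y'=(x+y)/2$. Applying Fact 3.2(2) to the pairs $(x,y')$ and $(y',y)$ gives

$$(\nabla\phi(y')-\nabla\phi(x))^\top(y-x)\ge\frac{r^2}{2+r}\ge r-2,\qquad \nabla\phi(y')^\top(y-x)\le2\nu.$$

Hence $s^\top(x-y)\le\nabla\phi(x)^\top(y-x)+r\le2\nu+2\le4\nu$. ∎

## B DYNAMIC INVERSE

### B.1 Correctness

*Proof of Lemma 4.1.* Let $P'=P_{H'}$. If $u=P'v$, then (2) shows that $u=P(v-(H'-H)u)$. Thus

$$P'=P-P_{:,S}\,E\,P'_{S,:}.$$

The rows in $S$ give $(I+P_{S,S}E)P'_{S,:}=P_{S,:}$. In particular $(I+P_{S,S}E)(I-P'_{S,S}E)=I$, so $I+P_{S,S}E$ is invertible. Solving for $P'_{S,:}$ and substituting gives (4). ∎

### B.2 Running Time

*Proof of Theorem 4.2.* Let $B$ be the least power of two with $B\ge n^{1/3}$, so $B\le N$. Call the multiples of $B$ *checkpoints*. At each checkpoint we store $H$, $h$, $P=P_H$, $Ph$ and $Pc$, from which that round's output is immediate. Round $0$ takes time $n^{\omega+o(1)}$. It remains to bound the average cost of the later rounds by $M(n)\,n^{-1/2+o(1)}$.

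Strictly between consecutive checkpoints, each power of two $g<B$ occurs as $g(k)$ exactly $B/(2g)$ times. These rounds together change $\sum_{g<B}O(Bg)=O(B^2)$ blocks. So in round $k$, the blocks that differ from the stored $(H,h)$ cover a set $S$ of $O(B^2+g(k)^2)$ coordinates. We find $S$ in $O(n)$ time.

*Other rounds.* If $k$ is not a checkpoint, then $|S|=O(n^{2/3})$. We compute

$$y=Ph+P(h^k-h)-\beta_kPc$$

and, following (4), output $y-P_{:,S}E(I+P_{S,S}E)^{-1}y_S$. The cost is

$$O(n+n|S|)+|S|^{\omega+o(1)}\le O(n^{5/3})+n^{2\omega/3+o(1)}.$$

This is within the bound, because $5/3=(2+1/6)-1/2$ and $2\omega/3\le\omega-1/2$.

*Checkpoints.* Fix one of the $O(\log n)$ powers of two $g\in[B,N]$, and write $\min(g^2,n)=n^a$ with $a\in[2/3,1]$. At most $T/g\le Tn^{-a/2}$ rounds $k\ge1$ have $g(k)=g$. In each of them $|S|=O(n^a)$. Updating $P$ by (4) and recomputing $Ph$ and $Pc$ then takes time $n^{\omega(a)+o(1)}$.

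Averaged over all $T$ rounds, this costs $n^{\omega(a)-a/2+o(1)}$. Put $a_0=\min(\alpha,2/3)$, so that $a\in[a_0,1]$ and $\omega(a_0)=2$. By convexity,

$$\omega(a)-\frac a2\le\max\Big\{2-\frac{a_0}2,\ \omega-\frac12\Big\}=\max\Big\{2.5-\frac\alpha2,\ 2+\frac16,\ \omega\Big\}-\frac12 .$$

This is also within the bound. ∎

## C CENTRAL PATH

### C.1 Correctness

*Proof of Lemma 5.2.* We use induction on $k$, proving (a), (b) and (c) in that order. Note that $\eta\le q\eta\le1/4$.

For $k=0$, (a) is trivial and (b) is (5). For $k\ge1$, (a) and (c) of round $k-1$ bound the distance to the anchor before the refresh:

$$r_i:=\|x_i^k-z_i^{k-1}\|_{z_i^{k-1}}\le(q-1)\epsilon+\epsilon=\eta. \tag{7}$$

In particular, $x^k\in\operatorname{int}K$ by Fact 3.2(1).

**Part (a), for $k\ge1$.** If $N\mid k$, every block is refreshed and there is nothing to prove. Otherwise let $g=g(k)$, and let

$$\ell_i=\sum_{j=k-g}^{k-1}\|u_i^j\|_{z_i^j}$$

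be the distance that block $i$ travelled in the last $g$ rounds. The move in round $j$ increases its distance to its anchor by at most $\|u_i^j\|_{z_i^j}$, and a refresh never increases that distance. So (a) of round $k-g$ and Fact 5.1(1) give

$$r_i\le(p(k)-1)\epsilon+\ell_i.$$

By (c) and the triangle inequality in $\mathbb R^m$, we have $\|\ell\|_2\le g\epsilon$. Hence at most $g^2$ blocks have $\ell_i>\epsilon$, and so at most $g^2$ blocks have $r_i>p(k)\epsilon$. The algorithm refreshes all of the latter, which proves (a).

**Part (b), for $k\ge1$.** Let $j<k$ be the last earlier round in which block $i$ was refreshed. Its anchor is $x_i^j$ in rounds $j,\dots,k-1$. Over these rounds the vectors $h_i$ sum to $-\lambda\mu_i^j$, where $\lambda=\min\{1,(k-j)/g(j)\}$. Summing the updates of $s_i$ therefore gives

$$\mu_i^k=(1-\lambda)\mu_i^j+\Big[\nabla\phi_i(x_i^k)-\nabla\phi_i(x_i^j)-\nabla^2\phi_i(x_i^j)(x_i^k-x_i^j)\Big].$$

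We measure both terms in the dual norm at $x_i^j=z_i^{k-1}$. Either $\lambda=1$, or $p(j)+1\le p(k)$ by Fact 5.1(2). In both cases (b) of round $j$ bounds the first term by $2p(k)\eta^2$. By (7) and Lemma 3.3(1), the bracket has norm at most $\frac43\eta^2$. Passing to the dual norm at $x_i^k$ by Fact 3.2(1), we get

$$\|\mu_i^k\|_{x_i^k}^*\le\frac{2p(k)+4/3}{1-\eta}\,\eta^2\le2(p(k)+1)\eta^2.$$

The second inequality holds because $2(p(k)+1)\eta\le2q\eta\le1/2$.

**Part (c), for $k\ge0$.** By (b), every block residual up to round $k$ has norm at most

$$\rho:=2q\eta^2=\frac{\epsilon}{2q}.$$

Group the blocks with $h_i^k\ne0$ by the round $j\le k$ of their last refresh. Each such $j$ satisfies $k<j+g(j)$, so there are at most $q$ groups by Fact 5.1(3). Group $j$ has at most $g(j)^2$ blocks. Each of them has $z_i^k=x_i^j$ and $h_i^k=-\mu_i^j/g(j)$, so $\|h_i^k\|_{z_i^k}^*\le\rho/g(j)$. Every group thus has total norm at most $\rho$, and

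$$\|h^k\|_{z^k}^*\le q\rho=\epsilon/2.$$

Next, $s_i^k=\mu_i^k-\nabla\phi_i(x_i^k)$. By (a) and Fact 3.2(1),

$$\|s_i^k\|_{z_i^k}^*\le\tfrac43(\rho+\sqrt{\nu_i})\le2\sqrt{\nu_i},$$

and hence $\|s^k\|_{z^k}^*\le2\sqrt\nu$. By (6), we have $u^k=P_H(h^k-\kappa s^k)$ with $H=\nabla^2\phi(z^k)$. Now (3) gives

$$\|u^k\|_{z^k}\le\epsilon/2+2\kappa\sqrt\nu=\epsilon.$$

This closes the induction. ∎

*Proof of Theorem 5.3, accuracy.* Let $x,s$ and $\tau=(1+\kappa)^T$ be the final values. By (6) and Lemma 5.2, $x$ is feasible and every block residual has norm at most $\rho\le1$. For a feasible $y$, (6) and Lemma 3.3(2) give

$$\tau\,c^\top(x-y)=\sum_i s_i^\top(x_i-y_i)\le4\nu.\qquad∎$$

### C.2 Running Time

*Proof of Theorem 5.3, running time.* Apart from computing $u$, a round takes $O(n\log n)$ time. In round $k\ge1$, the pair $(H,h)$ changes only in the blocks that are refreshed or expire.

At most $g(k)^2$ blocks are refreshed. An expiring block was last refreshed in a round $j=k-g$ with $g=g(j)$. This $g$ divides both $k$ and $N$, so it is a power of two with $g\le g(k)$. At most $\sum_{g\le g(k)}g^2\le2g(k)^2$ blocks therefore expire. Theorem 4.2 now applies with $\beta_k=\kappa(1+\kappa)^k$. ∎

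## D EMPIRICAL RISK MINIMIZATION

*Proof of Theorem 6.1.* We use the auxiliary problem of Lee et al. (2019). Add a block $\theta\in[0,\infty)$ with the $1$-self-concordant barrier $-\log\theta$, and consider

$$\min\Big\{\frac{\delta}{LR}\,c^\top x+\theta:\ \ Ax+\theta\,(b-Ax^{(0)})=b,\ \ x\in K,\ \ \theta\ge0\Big\}.$$

Its constraint matrix has full row rank. Let $\eta$ and $\kappa$ be the parameters of Section 5 for this problem. We may assume $\delta\le2\eta^2$. Indeed, lowering $\delta$ to $2\eta^2=\Theta(\log^{-6}n)$ strengthens the conclusion and changes the time bound by a constant factor.

*Starting point.* The point $(x^{(0)},1)$ is interior and feasible. Its residual in the new block is $1-1=0$. Since $\nabla\phi(x^{(0)})=0$, its residual in the original blocks is $\delta c/(LR)$.

If $\|v\|_{x^{(0)}}<1$, then $x^{(0)}\pm v\in K$ by Fact 3.2(1), so $\|v\|_2\le R$ and $c^\top v\le LR$. Thus $\|c\|_{x^{(0)}}^*\le LR$. Every block residual therefore has norm at most $\delta$, and (5) holds.

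*Running time.* Run Algorithm 1 with the least $T$ such that $(1+\kappa)^T\ge4(\nu+1)/\delta^2$. Then

$$T=O\big(\sqrt\nu\,\log^4n\,\log(n\nu/\delta)\big).$$

Since $\nu\ge m=\Omega(n)$, Theorem 5.3 gives the stated time.

*Accuracy.* Let $(x,\theta)$ be the output, so that $x\in K$ and $\theta\ge0$. If $x^*$ is optimal for (1), then $(x^*,0)$ is feasible for the auxiliary problem. Theorem 5.3 gives

$$\frac{\delta}{LR}\,c^\top(x-x^*)+\theta\le\delta^2.$$

As $\theta\ge0$, we get $c^\top x\le c^\top x^*+LR\delta$. As $|c^\top(x-x^*)|\le2LR$, we also get $\theta\le\delta^2+2\delta\le3\delta$. Finally,

$$\|Ax-b\|_1=\theta\,\|Ax^{(0)}-b\|_1\le3\delta\Big(R\sum_{i,j}|A_{i,j}|+\|b\|_1\Big).\qquad∎$$
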